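# Inverting the Token Graph Transformation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-token graph $F_k(G)$ records how $k$ indistinguishable tokens slide along the edges of a graph $G$. Like the line graph, it has been used to preprocess graphs for isomorphism testing. Line graphs can be inverted efficiently, and Fabila-Monroy and Trujillo-Negrete asked whether token graphs can. They gave an algorithm for connected graphs with no induced 4-cycle or diamond. We remove the restriction on induced subgraphs. Given any connected graph $F$ and any $k$, our algorithm decides whether $F$ is a $k$-token graph and, if so, returns a root $G$ and an isomorphism $F\to F_k(G)$. Its running time is polynomial in $|V(F)|$, with exponent independent of $k$. It uses common neighbours and distances to expose a line graph, to which Whitney's theorem applies. For inputs that may be disconnected, we show that the same task is polynomially equivalent to graph isomorphism.

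## 1 Introduction

Isomorphism tests and graph neural networks are often run on a transformed copy of their input. Yang and Huang (2024) studied this practice for line graphs. They used Whitney's theorem to show that the transformation loses essentially no information, and counted common neighbours in the transformed graph to show that it destroys strong regularity.

The *token graph*, or symmetric power, has served the same purpose (Audenaert et al., 2007). The nodes of $F_k(G)$ are the $k$-subsets of $V(G)$. Two subsets are adjacent when their symmetric difference is an edge of $G$. For example, $F_2(K_n)$ is the line graph of $K_n$.

Once the subsets are erased from the nodes, it is unclear how to recover $G$. We address two questions, the first posed by Fabila-Monroy and Trujillo-Negrete (2022):

1. *Can a root of an unlabelled token graph be found in polynomial time?*
2. *How hard is it to decide whether a graph is a token graph?*

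Both ingredients of the line graph analysis have counterparts in this setting. Common-neighbour counts often reveal that two subsets differ in a single element. Once all such pairs are known, each neighbourhood becomes the line graph of a complete bipartite graph, and Whitney's theorem recovers the labels. The main work concerns pairs with exactly two or four common neighbours, where counting is inconclusive.

The results are as follows:

1. Connected token graphs on $N$ nodes can be recognised and inverted in time $O(N^7)$, for every $k$ (Theorem 6).
2. For arbitrary inputs, this can be done in polynomial time with a graph isomorphism oracle. Recognition is graph-isomorphism-complete for every fixed $k\ge2$ (Theorem 13).

The proofs are collected in Appendix A.

## 2 Related works

**Inversion algorithms.** Roussopoulos (1973) and Lehot (1974) compute the root of a line graph in linear time. Fabila-Monroy and Trujillo-Negrete (2022) invert $F_k(G)$ in polynomial time when $G$ is connected and has no induced $C_4$ or diamond. Their analysis of 4-cycles and ladders is the precedent for ours. We know of no earlier polynomial algorithm for all connected roots, even when $k=2$.

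**Uniqueness of roots.** Fabila-Monroy et al. (2012) raised the separate question of whether $F_k(G)$ determines $G$. Luo (2026) proved this for almost every graph, using a closure that commutes with $F_k$ and ends at a complete graph. Our last stage also adds edges until the root is complete. Luo and Hu (2026) proved uniqueness for $k=2$. Uniqueness alone does not provide an efficient way to find the root.

**Additional symmetries.** Token graphs can have automorphisms that come neither from the root nor from complementation. They arise from 2-cuts whose nodes have the same neighbours (Fabila-Monroy et al., 2024) and, for $k=2$, from Cartesian products (see Luo and Hu, 2026). An inversion algorithm must therefore make choices and keep them consistent.

## 3 Token graphs and their properties

**Notations.** Graphs are finite and simple. We write $\sim$ for adjacency, $\rho$ for distance, and $N(\cdot)$ and $N[\cdot]$ for open and closed neighbourhoods. The number of common neighbours of $X$ and $Y$ is $\mu(X,Y)$. Nodes $a,c$ are *twins* if $N(a)\setminus\{c\}=N(c)\setminus\{a\}$. We write $S+a-b$ for $(S\cup\{a\})\setminus\{b\}$. Over a fixed *base* $R$, we abbreviate $R+a+b$ to $ab$.

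**Token graph.** Let $n=|V(G)|$. A *labelling* of $F$ is an isomorphism $F\to F_k(G)$. Under a labelling, nodes of $F$ are *configurations* and edges are *moves*. A pair of configurations is *short* if its symmetric difference has size 2, and *long* if it has size 4.

A long pair $\{ac,bd\}$ determines a *frame* of six configurations, forming the three *antipodal* pairs
$$\{ac,bd\},\qquad\{ab,cd\},\qquad\{ad,cb\}.$$
Complementing all configurations replaces $k$ by $n-k$ and preserves these notions.

**Lemma 1.** *If $G$ is connected, then $\rho(X,Y)=\min_\pi\sum_{x\in X}\rho(x,\pi(x))$ over bijections $\pi:X\to Y$. Some optimal bijection fixes $X\cap Y$ pointwise. In particular, $F_k(G)$ is connected.*

**Lemma 2.** *In any token graph:*

1. *The common neighbours of a short pair $\{S+b,S+d\}$ correspond to the nodes $c\in N(b)\cap N(d)$. They are $M_c=S+c$ for $c\notin S$, and $M_c=S-c+b+d$ for $c\in S$.*
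2. *The common neighbours of a long pair form zero, one or two antipodal pairs of its frame.*

**Squares.** A *square* is an induced 4-cycle of $F$. It is *thin* if both diagonals have $\mu=2$.

**Corollary 3.** *Every square has one of three types.*

- *Product: both diagonals are long. The moves alternate between two disjoint edges of $G$.*
- *Cyclic: both diagonals are short. The corners are the sets $T+v$, or the sets $U-v$, with $v$ ranging over an induced 4-cycle of $G$.*
- *Mixed: one diagonal is short, and the other is long with $\mu=4$.*

A square is *pure* if it is not mixed. Thin squares are pure.

**The three-term relation.** Three pairs of nodes of $F$ are *balanced* if, for every node $Q$, the minimum of $\rho(Q,X)+\rho(Q,Y)$ over the three pairs $\{X,Y\}$ is attained at least twice. The next lemma is an instance of the tropical Plücker relation for valuated matroids (Dress and Wenzel, 1992).

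**Lemma 4.** *If $G$ is connected, the antipodal pairs of every frame are balanced.*

**Whitney's isomorphism theorem.** We use its strong form.

**Theorem 5 (Whitney, 1932).** *Every isomorphism between the line graphs of two connected graphs with at least five nodes is induced by an isomorphism of the graphs.*

## 4 Theoretical Framework

**Theorem 6.** *Given $k\geq 1$ and a connected graph $F$ on $N\ge2$ nodes, a deterministic algorithm decides in time $O(N^7)$ whether $F\cong F_k(G)$ for some $G$. If so, it returns such a graph $G$ and a labelling.*

If $k$ is not supplied, it suffices to try $k\le\log_2N$. The algorithm has three stages:

1. It classifies pairs with four common neighbours and determines their frames (Propositions 7 and 8).
2. It classifies thin squares (Propositions 9 and 10).
3. It finds all short pairs and inverts a line graph (Proposition 11).

In Sections 4.1–4.3, assume that $F\cong F_k(G)$ with $G$ connected, $n\ge5$ and $2\le k\le n-2$.

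### 4.1 Pairs with four common neighbours

A non-adjacent pair with $\mu=4$ is *wide*. Its four common neighbours form its *middle*. A partition of the middle into two pairs is an *admissible pairing* if these two pairs and the wide pair are balanced. This can be tested without a labelling.

**Proposition 7.** *A wide pair is long if and only if it has an admissible pairing.*

A long wide pair together with its middle is a *block*, and the two members of the pair are its *poles*. If the poles are $ac$ and $bd$, then $abcd$ is a 4-cycle of $G$, possibly with chords. We call $\{a,c\}$ and $\{b,d\}$ the *sides* of the block.

A block can have a second admissible pairing, but only if one side consists of twins.

**Proposition 8.** *From $F$ alone, one can choose in polynomial time a pairing for every block so that, under some labelling $F\to F_k(G)$, all chosen pairs are antipodal.*

Fix such a labelling for the analysis. The algorithm now knows the antipodes in every block. By Corollary 3, it also knows which squares are pure.

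### 4.2 Thin squares

#### 4.2.1 At least three tokens

Disjoint thin squares $B_1B_2B_3B_4$ and $B'_1B'_2B'_3B'_4$ are *linked* if $B_iB_{i+1}B'_{i+1}B'_i$ is a pure square for each $i$ modulo 4. Linking generates an equivalence relation, whose classes we consider below.

A *collision* of a thin square consists of:

- a cyclic numbering $B_1B_2B_3B_4$ of its corners;
- a block disjoint from the square;
- a pole $A$ and distinct non-antipodal middle nodes $A_1,A_3$ of that block, such that $AA_1B_1B_2$ and $AA_3B_3B_2$ are pure squares.

Let $\{i,j\}=\{1,3\}$. Suppose some block has $B_i$ as a pole and has $A_i$ and $B_4$ in its middle. If $E$ is the antipode of $A_i$ in that block, we call $\{A_j,E\}$ a *resolution* of the collision.

A thin square is *consistent* if one pair is a resolution of all its collisions. This includes squares with no collisions.

**Proposition 9.** *Let $3\le k\le n-3$. A thin square is a product square if and only if every square in its class is consistent.*

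The idea is that any token next to the 4-cycle of a cyclic square causes a collision, and a resolution identifies that token. Two such tokens make the square inconsistent.

#### 4.2.2 Two tokens

That argument needs two tokens besides the one on the cycle. For $k=2$ we instead try all choices of three reference configurations.

**Proposition 10.** *If $k=2$, one can compute in polynomial time at most $N^3$ classifications of the thin squares, at least one of which is correct.*

### 4.3 Reduction to a line graph

**Proposition 11.** *Given the antipodes in all blocks and the types of all thin squares, one can compute in polynomial time a graph isomorphic to $G$ and a corresponding labelling.*

### 4.4 Extension on disconnected graphs

Components of a token graph are Cartesian products of token graphs of components of the root. A connected graph with at least two nodes is *prime* if it is not a Cartesian product of two smaller graphs.

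**Lemma 12.** *If $G$ is connected and $2\le k\le n-2$, then $F_k(G)$ is prime.*

**Theorem 13.** *For arbitrary $F$, the task in Theorem 6 can be solved in polynomial time with a graph isomorphism oracle. For every fixed $k\ge2$, graph isomorphism reduces in polynomial time to recognising $k$-token graphs.*

## 5 Worked Examples

We report no experiments. Two hand calculations illustrate the first stage.

**Counting is insufficient.** Take $k=2$ and $G=K_{2,4}$, with parts $\{b,d\}$ and $\{1,2,3,4\}$. The long pair $\{bd,12\}$ and the short pair $\{1b,1d\}$ each have four pairwise non-adjacent common neighbours. Up to symmetry, the only pairing for the short pair is $\{bd,12\},\{13,14\}$. At $Q=2b$ the three sums are $4,2,6$, so it is rejected.

**Choices are necessary.** Take $k=2$ and $G=K_{2,3}$, with parts $\{a,c\}$ and $\{1,2,3\}$. For each $i$, exchanging $ai$ and $ci$ is an automorphism. The procedure of Proposition 8 orders each of these three pairs arbitrarily, and all eight choices give valid labellings.

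## 6 Conclusions

Connected token graphs can be recognised and inverted in polynomial time, for any number of tokens. The same holds for all graphs exactly if graph isomorphism is in P. One weaker task is not settled here: finding a disconnected root without an oracle, when a root is promised and no labelling is requested.

## Appendix A Proofs

### Lemma 1 (distances)

The stated minimum changes by at most one under a move, so it is at most $\rho(X,Y)$. By the triangle inequality, some optimal bijection fixes $X\cap Y$.

Replace the other elements one at a time. An occupied node $b$ can be replaced by an empty node $d$ in $\rho(b,d)$ moves, by shifting the tokens on a shortest $b$–$d$ path, starting with the one nearest $d$ (Fabila-Monroy et al., 2012, Section 3). This attains the minimum. ∎

### Lemma 2 and Corollary 3 (common neighbours and squares)

A set that is short to both $S+b$ and $S+d$ has the form $S+c$ or $S-c+b+d$. It is adjacent to both exactly when $c\sim b$ and $c\sim d$.

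A set that is short to both $ac$ and $bd$ lies in their frame. Each of $ab,cd$ is a common neighbour exactly when $c\sim b$ and $a\sim d$. Each of $ad,cb$ is one exactly when $a\sim b$ and $c\sim d$. This proves Lemma 2.

If a square has a long diagonal, its other corners lie in the frame. If they are antipodal, it is a product square. Otherwise Lemma 2 gives $\mu=4$, and it is mixed. If both diagonals are short, the corners are pairwise short. Such sets have a common $(k-1)$-subset or a common $(k+1)$-superset, which gives the cyclic type. ∎

### Lemma 4 (frames are balanced)

Fix $Q$. Form the matrix with entries $z_{qv}t^{\rho(q,v)}$ for $q\in Q$ and $v\in V(G)$, where $t$ and the $z_{qv}$ are independent indeterminates. Let $p_X$ be its minor on the columns $X$. By Lemma 1, the lowest exponent of $t$ in $p_X$ is $\rho(Q,X)$. The Plücker identity gives
$$p_{ac}p_{bd}\pm p_{ab}p_{cd}\pm p_{ad}p_{cb}=0.$$
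The lowest exponent must therefore occur in at least two of the products. ∎

### Proposition 7 (wide pairs)

A long wide pair has an admissible pairing by Lemma 4. Suppose a short wide pair $X=S+b$, $Y=S+d$ has one. Write $N(b)\cap N(d)=\{c_1,c_2,c_3,c_4\}$ and $M_i=M_{c_i}$, with pairing $\{M_1,M_2\},\{M_3,M_4\}$. We list distance sums in the order $XY$, $M_1M_2$, $M_3M_4$. Up to renaming and complementation, there are three cases.

**Case 1: $c_1\notin S$ and $c_2\in S$.** The configuration $Q=S-c_2+c_1+b$ is adjacent to $M_1$ and $M_2$. It differs from $X$ and is long to each of $Y,M_3,M_4$. The sums are at least 3, exactly 2, and at least 4. This contradicts balance.

**Case 2: $c_1,c_2\notin S$ and $c_3,c_4\in S$.** Put $Q=S-c_3+c_1+c_2$ and $\delta_i=\rho(c_3,c_i)\in\{1,2\}$ for $i=1,2$. The first sum is $2+2\min(\delta_1,\delta_2)$. The second is $\delta_1+\delta_2$, which is smaller and at most 4. The third is at least $|Q\setminus M_3|+|Q\setminus M_4|=5$. This contradicts balance.

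**Case 3: no $c_i$ lies in $S$.** Choose $u\in S$, and let $\delta=\min(\rho(u,c_1),\rho(u,c_2))$. At $Q=S-u+c_1+c_2$ the sums are
$$2\delta+2,\qquad \rho(u,c_1)+\rho(u,c_2)\le2\delta+2,\qquad\text{at least }2\delta+2.$$
Balance forces $\{\rho(u,c_1),\rho(u,c_2)\}=\{\delta,\delta+2\}$. Hence $\rho(u,b)=\rho(u,d)=\delta+1$. At $Q=S-u+b+d$ the sums are then $2\delta+2$, $2\delta+4$ and $2\delta+4$, a contradiction. ∎

### Proposition 8 (choosing the pairings)

By Proposition 7, the blocks are computable and do not depend on the labelling. If a block has only one admissible pairing, choose it. By Lemma 4 it is antipodal under every labelling. Call the remaining blocks *ambiguous*.

**Step 1: ambiguity requires twins.** Take a block with base $R$ and poles $ac,bd$, and suppose $\{ab,ad\},\{cb,cd\}$ is admissible. We claim that
$$b\not\sim d,\qquad\mu(b,d)=2,\qquad a\text{ and }c\text{ are twins}.\tag{1}$$
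List the sums in the order $\{ac,bd\},\{ab,ad\},\{cb,cd\}$.

If $b\sim d$, then at $Q=ab$ the second sum is 1 and the others are at least 2. So $b\not\sim d$.

Let $u\notin\{a,b,c,d\}$. Complementation preserves the form of the pairing, so we may assume $u\notin R$. Put $Q=ua$.

- If $u\sim b$ and $u\sim d$, the sums are at least 3, exactly 2, and at least 4.
- If $u\sim a$ and $u\not\sim c$, let $\delta=\min(\rho(u,b),\rho(u,d))$. Both distances are at most 2, so the second sum is at most $\delta+2$. The first is $\rho(u,c)+1+\delta\ge\delta+3$. For $v\in\{b,d\}$,
$$\rho(ua,cv)=\min\{\rho(u,c)+1,\ \rho(u,v)+\rho(a,c)\}\ge\rho(u,v)+1.$$
So the third sum also exceeds the second.

Both situations contradict balance. Together with the symmetry between $a$ and $c$, this proves (1). We call $\{a,c\}$ the *twin side* of the block.

A twin side $\{a,c\}$ cannot play the role of $\{b,d\}$ in (1) for any block. Otherwise $a\not\sim c$ and $\mu(a,c)=2$, so $N(a)=N(c)=\{b,d\}$. The other side of that block is then $\{b,d\}$. Thus $b,d$ are twins with $N(b)=N(d)=\{a,c\}$, and $G=C_4$, contrary to $n\ge5$.

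In particular, an ambiguous block has exactly one inadmissible pairing, namely $\{ab,cb\},\{ad,cd\}$.

**Step 2: propagating an order.** A *rung* is a pair $\{S+a,S+c\}$ where $\{a,c\}$ is a twin side. Step 1 identifies two rungs in each ambiguous block.

Let $(X,Y)=(S+a,S+c)$ be an ordered rung, and put $H=F_{k-1}(G-\{a,c\})$. Since $a,c$ are twins,
$$N(X)\setminus N[Y]=\{S'+a:S'\in N_H(S)\},$$
and symmetrically for $Y$. Given $X'=S'+a$ in this set, we identify $S'+c$ among the nodes $Y'\in N(Y)\setminus N[X]$ as follows.

- If $X\sim Y$, it is the unique $Y'$ adjacent to $X'$.
- If $X\not\sim Y$, it is the unique $Y'$ such that $\mu(X',Y')=\mu(X,Y)$ and $X',Y'$ are not the poles of a block.

The node $S'+c$ passes the relevant test. A different node $Y'=S''+c$ is not short to $X'$, so it cannot pass the first.

If it passes the second, then $\{X',Y'\}$ is long with $\mu=2$, by Lemma 2. Hence $N(a)=N(c)=\{b,d\}$, with $b,d$ as in (1). As $a\not\sim c$, the existence of a common neighbour forces $S'\triangle S''=\{b,d\}$. But $S$ is a common neighbour of $S'$ and $S''$ in $H$. Lemma 2 then gives a common neighbour of $b,d$ outside $\{a,c\}$, contradicting (1).

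The algorithm takes a rung identified in Step 1 that is not yet ordered, orders it arbitrarily, and propagates the order by this rule. It repeats until all such rungs are ordered. Under any labelling, one propagation reaches exactly the rungs over one component of $H$. Their first members either all contain $a$ or all contain $c$.

In each ambiguous block, we pair the first member of each of its two identified rungs with the second member of the other.

**Step 3: realising the choices.** Take a labelling under which as many chosen pairings as possible are antipodal. Suppose one is not, and let $\{a,c\}$ be the twin side of its block.

Define $\sigma$ by exchanging $S+a$ and $S+c$ over those components of $H$ whose rungs were ordered with $c$ first. This is an automorphism of $F_k(G)$, of the kind studied by Fabila-Monroy et al. (2024). Indeed, moves within $G-\{a,c\}$ keep $S$ in its component. Moreover, $S+a$ and $S+c$ have the same neighbours among configurations containing both or neither of $a,c$.

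Compose the labelling with $\sigma$. All ambiguous blocks with twin side $\{a,c\}$ are now paired correctly. By Step 1, every other block with side $\{a,c\}$ is unambiguous, and so remains correct.

Finally, consider a block without side $\{a,c\}$. Its 4-cycle stays connected after deleting $a$ and $c$. Hence its configurations of the form $S+a$ or $S+c$ all lie over one component of $H$. On this block, $\sigma$ acts as the identity or as the transposition $(a\,c)$, and so preserves antipodes.

The number of correct pairings has increased, a contradiction. ∎

### Proposition 9 (thin squares, at least three tokens)

**Step 1: linked squares have the same type.** Suppose a product square $B$ is linked to a cyclic square $B'$. Consecutive moves of $B$ use disjoint edges of $G$, and opposite moves use the same edge. Consecutive moves of $B'$ use intersecting edges, and opposite moves use different edges. Hence at most one of the four connecting squares is a product square.

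We may assume that the connecting squares on $B_1B_2$, $B_2B_3$ and $B_3B_4$ are cyclic. Then $B'_2$ is short to $B_1$ and $B_3$, while $B'_3$ is short to $B_2$ and $B_4$. So $B'_2,B'_3$ form the third antipodal pair of the frame containing $B$. This contradicts $B'_2\sim B'_3$.

**Step 2: product squares are consistent.** We show that the third antipodal pair of the frame containing a product square $B$ resolves every collision. After complementing if necessary, write $A=ac$, $A_1=ab$ and $A_3=ad$ over a base $R$.

Suppose both squares $AA_iB_iB_2$ are product squares. Then $B_1-B_3=A_1-A_3$ as indicator vectors, so $\{B_1,B_3\}$ is short, which is false. By symmetry, we may therefore assume that $AA_1B_1B_2$ is cyclic.

Suppose its corners all contain $R+a$. Then $B_2$ is short to $A_3$, so the pure square $AA_3B_3B_2$ is also cyclic. Three of its corners contain $R+a$, and hence all four do. Again $\{B_1,B_3\}$ would be short.

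The corners of $AA_1B_1B_2$ are therefore subsets of $R+a+b+c$. Since $B$ avoids the block, there are distinct $r,s\in R$ with
$$B_2=R-r+a+b+c,\qquad B_1=R-s+a+b+c.$$
Now $B_2$ is long to $A_3$, so $AA_3B_3B_2$ is a product square. This gives
$$B_3=R-r+a+b+d,\qquad B_4=R-s+a+b+d.$$

The moves of $AA_1B_1B_2$ show that $bcsr$ is a 4-cycle of $G$. Thus $B_3$ is a pole of a block with sides $\{b,s\}$ and $\{c,r\}$. Its middle contains $A_3$ and $B_4$, and the antipode of $A_3$ is
$$E=R-r-s+a+b+c+d.$$
So $\{A_1,E\}$ is a resolution. As $B$ uses the edges $rs$ and $cd$, this is the third antipodal pair of its frame.

**Step 3: every cyclic class contains an inconsistent square.** After complementing, a cyclic thin square has corners $T+v$, where $v$ ranges over an induced cycle $C=abcd$. Here $T\cap C=\varnothing$, $|T|\ge2$ and $\mu(a,c)=\mu(b,d)=2$. Moving a token of $T$ within $G-C$ gives a linked square. By Lemma 1, the tokens can therefore be rearranged freely within each component of $G-C$ without leaving the class.

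Assume that all these squares are consistent. Call a node outside $C$ *attached* if it has a neighbour in $C$.

Let $u\in T$ be attached, say $u\sim a$. Then $u\not\sim c$, since $\mu(a,c)=2$. Over the base $T-u$, the block with poles $ac,bd$ gives the collision
$$A=ac,\quad A_1=ab,\quad A_3=ad,\qquad(B_1,B_2,B_3,B_4)=(ub,uc,ud,ua).$$
Consider a resolution with $i=3$, the case $i=1$ being symmetric. A block with pole $ud$ and middle nodes $ad,ua$ has sides $\{u,d\}$ and $\{a,u'\}$. Here $u'\notin T+d$, $u'\ne a$, and $u'$ is adjacent to $u$ and $d$. Since $b\not\sim d$ and $c\not\sim u$, we have $u'\notin C$. The resolution is
$$\{T-u+a+b,\ T+u'\}.$$
Its members intersect in $T-u$, so it determines $u$. Consistency therefore has two consequences:

- $T$ contains at most one attached node.
- If it contains one, that node has an attached neighbour.

Every component of $G-C$ has an attached node, because $G$ is connected. By the first consequence, all tokens of $T$ lie in one component. By the second, that component has two attached nodes. Since $|T|\ge2$, we can occupy both, a contradiction.

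The three steps prove the proposition. ∎

### Proposition 10 (thin squares, two tokens)

If $G$ is complete, there are no thin squares. Otherwise let $x,y$ realise its diameter $D\ge2$, and let $z\sim x$. The algorithm tries every triple $(A,B,R)$ of nodes of $F$. We show that it succeeds for
$$A=\{x,y\},\qquad B=\{z,y\},\qquad R=\{x,z\}.$$
Note that $\rho(B,R)=D$.

**The moves of $y$ at $B$.** A neighbour $\{z,y'\}$ of $B$ is long to $A$, and its distance from $R$ is $\rho(y',x)\le D$. A neighbour $\{z',y\}$ lies in $N[A]$ if $z'\in N[x]$. Otherwise its distance from $R$ is $\min\{D+1,\,2+\rho(y,z)\}=D+1$. So the neighbours of the first kind are exactly the nodes of $N(B)\setminus N[A]$ within distance $D$ of $R$.

**The moves of $y$ at $A$.** For each such $B'=\{z,y'\}$, the configuration $\{x,y'\}$ is the antipode of $B$ in the frame of $\{A,B'\}$. If $\mu(A,B')=2$, it is the other common neighbour. If $\mu(A,B')=4$, it is given by Proposition 8. Adding $R$ when $R\sim A$, we obtain
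$$\mathcal P=\{\{x,y'\}:y'\sim y\}.$$

**The configurations containing $y$.** We claim that $y\in X$ exactly when no member of $\mathcal P$ is closer to $X$ than $A$ is. If $y\notin X$, move $y$ one step towards its partner in an optimal bijection $A\to X$. This decreases the distance. If $X=\{y,u\}$, then
$$\rho(X,\{x,y'\})=\min\{\rho(u,x)+1,\ D+\rho(u,y')\}\ge\rho(u,x)=\rho(X,A).$$

So we can compute $\mathcal S=\{\{y,u\}:u\ne y\}$, and we use its members as names for the nodes $u\ne y$. The set $\mathcal S$ induces $G-y$. The number of neighbours of $\{y,u\}$ outside $\mathcal S$ is $|\mathcal P|-1$ if $u\sim y$, and $|\mathcal P|$ otherwise. This recovers $G$, and with it the *levels* $\ell(u)=\rho(y,u)$.

**The classification.** Let $\operatorname{top}(X)$ be the set of elements of $X$ of maximum level. Since
$$\rho(\{p,q\},\{y,u\})=\min\{\ell(p)+\rho(q,u),\ \ell(q)+\rho(p,u)\},$$
the members of $\mathcal S$ nearest to $X$ name exactly the elements of $\operatorname{top}(X)$.

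Given a thin square, choose $h$ of maximum level among the tops of its corners. A corner contains $h$ exactly when its top does, so we can count the corners containing $h$. The count is two for a product square. A cyclic square has corners $\{u,v\}$ with $u$ fixed and $v$ on a 4-cycle, so its count is one or four. ∎

### Proposition 11 (reduction to a line graph)

**Distance two.** Let $\rho(X,Y)=2$. If $\mu(X,Y)\notin\{2,4\}$, the pair is short by Lemma 2. If $\mu(X,Y)=4$, use Proposition 7.

Otherwise let $M,M'$ be the two common neighbours. If $XMYM'$ is a thin square, its type decides. If $M,M'$ are the poles of a block, its antipodes decide. In every other case $\{M,M'\}$ is short, so $\{X,Y\}$ is short by Lemma 2.

**Larger distances.** Let $F^{(r)}$ be the graph of short pairs at distance at most $r$ in $F$. By Lemma 1, $F^{(r)}=F_k(G^r)$, where $G^r$ joins nodes at distance at most $r$. We have computed $F^{(2)}$.

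Suppose $F^{(r)}$ is known, where $r\ge2$. Let $\rho(X,Y)=r+1$, and let $m$ count the common neighbours of $X,Y$ in $F^{(r)}$. If the pair is short, the interior nodes of a shortest path in $G$ give $m\ge r$. If it is not short, then $m\in\{0,2,4\}$. When $m=4$, apply Proposition 7 to $F^{(r)}$. This leaves only $r=m=2$, with common neighbours $M,M'$.

In this case we claim that $\{X,Y\}$ is short exactly when one of the following holds:

1. $M$ and $M'$ are adjacent in $F^{(2)}$.
2. Some common neighbour of $M,M'$ in $F^{(2)}$ forms, with $X$ or $Y$, a long pair at distance two in $F$.

If $\{X,Y\}$ is long, then $M,M'$ are antipodal, so the first condition fails. Their common neighbours other than $X,Y$ are short to both $X$ and $Y$. As $\rho(X,Y)=3$, the second fails too.

If $X=S+b$ and $Y=S+d$, let $b,a,c,d$ be a shortest path. Then $\{M,M'\}=\{M_a,M_c\}$. If both or neither of $a,c$ lie in $S$, the first condition holds. Otherwise, reversing the path if necessary, assume $a\in S$. Over the base $S-a$ we have $Y=ad$ and $\{M,M'\}=\{ac,bd\}$. Their common neighbour $cb$ is long to $Y$ and at distance two from it. This proves the claim.

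**The line graph.** Iterating gives $J=F^{(n-1)}=F_k(K_n)$. Fix a node $X_0$. Its neighbours $X_0-u+v$ in $J$ induce the line graph of the complete bipartite graph with parts $X_0$ and $V(G)\setminus X_0$.

Compute the root of this line graph (Roussopoulos, 1973). By Theorem 5, this recovers the pair $\{u,v\}$ for each neighbour, up to renaming $V(G)$. Declare a part of size $k$ to be $X_0$. When $n=2k$, the other choice only complements all labels.

For any node $X$, the neighbours of $X_0$ closer to $X$ in $J$ are those with $u\in X_0\setminus X$ and $v\in X\setminus X_0$. The union of their pairs is $X_0\triangle X$, which gives the label of $X$. Finally, $E(G)=\{X\triangle Y:XY\in E(F)\}$. ∎

### Theorem 6 (connected inputs)

The equation $\binom nk=N$ determines $n$, and we reject if it has no solution. By complementation, assume $k\le n/2$. The case $k=1$ is trivial, and $n\le4$ is a finite check. Any root of $F$ is connected, since tokens cannot leave their components.

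Run Propositions 7 and 8, followed by Proposition 9 or 10. Run Proposition 11 on each resulting classification. Abandon any run in which a step cannot be carried out, and accept an output only after checking directly that it is a labelling. If a root exists, some run succeeds. If none exists, no output passes the check. Appendix B bounds the time. ∎

### Lemma 12 (primality)

Suppose $F_k(G)=F'\square F''$ nontrivially, and colour each edge by its factor. Both colours occur at every node, and opposite edges of a 4-cycle have the same colour. Two incident edges of different colours lie on a unique 4-cycle, which is a thin square.

First suppose that two moves at one configuration use intersecting edges of $G$ and have different colours. Their thin square is cyclic. After complementing, its corners are $T+v$ with $v$ on a cycle $C=abcd$ and $T\ne\varnothing$.

Move tokens in $G-C$ until some $u\in T$ is adjacent to $C$, say to $a$. The colours on the square still alternate. Over the base $T-u$, the moves from $uc$ to $ub$ and $ud$ have different colours. Hence so do the moves from $ac$ to $ab$ and $ad$. These lie on the 4-cycle $ac,ab,bd,ad$, which is not thin, a contradiction.

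Now choose a configuration with differently coloured moves along edges $e,f$, minimising the distance between $e$ and $f$ in $G$. This distance is positive. Let $v_0v_1$ be the first edge of a shortest path from $e$ to $f$.

Sliding the token on $e$ keeps moves along both $e$ and $f$ available, with the same colours. So we may assume that exactly one of $v_0,v_1$ is occupied. The move along $v_0v_1$ then has the colour of the move along $e$, and its edge is closer to $f$. This contradicts minimality. ∎

### Theorem 13 (arbitrary inputs)

We use the following fact.

**(U)** For $1\le j\le m/2$, a connected graph $C$ of order $m$ is determined up to isomorphism by $j$ and $F_j(C)$.

This is trivial for $j=1$. For $j=2$, Luo and Hu (2026) prove that graphs of order at least three with isomorphic 2-token graphs are isomorphic. For $j\ge3$, our algorithm makes a single run that depends only on its input. By Propositions 8, 9 and 11, its output is isomorphic to every root.

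**The algorithm.** Determine $n$ as before, and assume $2\le k\le n/2$. Connected graphs have unique Cartesian prime factorisations (Sabidussi, 1960), computable in polynomial time (Feigenbaum et al., 1985). The oracle lets us compare factors.

Let $\nu_p(K)$ be the multiplicity of the prime $p$ in $K$, and compute
$$\alpha_p=\sum_{K\text{ component of }F}|V(K)|\,\nu_p(K).$$
Suppose $F\cong F_k(G)$. The component containing a configuration $X$ is the product of the graphs $F_{|X\cap C|}(C)$ over the components $C$ of $G$. Summing over $X$ gives $\alpha_p=\sum_Cw_p(C)$, where
$$w_p(C)=\sum_j\binom{|C|}{j}\binom{n-|C|}{k-j}\,\nu_p(F_j(C)).$$
Every graph $F_j(C)$ with a nonzero coefficient has at most $N$ nodes. So $w_p(C)$ is computable from $C$ in polynomial time with the oracle.

Put $j_m=\min(k,\lfloor m/2\rfloor)$ and $s(m)=\binom m{j_m}$. The function $s$ is strictly increasing. Let $C$ be a component of order $m\ge2$. Then $F_{j_m}(C)$ is prime, by Lemma 12 if $m\ge4$ and by its order if $m\le3$. Its coefficient is positive, since $0\le k-j_m\le n-m$. Every other prime with $w_p(C)>0$ has fewer than $s(m)$ nodes.

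Choose a prime $p$ of largest order with $\alpha_p>0$. Its order determines $m$, and $p\cong F_{j_m}(C)$ for a component $C$ of order $m$. Theorem 6 and (U) recover $C$. Subtract $w_q(C)$ from every $\alpha_q$ and repeat.

When all counts vanish, add isolated nodes to reach order $n$. Use the oracle to test the result and construct an isomorphism (Mathon, 1979). Reject if any step fails or the recovered components exceed $n$ nodes.

**Hardness.** Let $A,B$ be graphs of the same order $m$. Adding equally many universal nodes to both preserves isomorphism and non-isomorphism. So assume that both are connected and $m\ge2k$. Put
$$F=F_k(A)\sqcup F_{k-1}(B).$$
For fixed $k$, this graph has polynomial size. If $A\cong B$, then $F\cong F_k(A\sqcup K_1)$.

Conversely, suppose $F\cong F_k(G)$. Then $G$ is disconnected and has $m+1$ nodes. Suppose its components could be split into two groups with at least two nodes each. There would then be at least three distributions of tokens between the groups, whereas $F$ has two components. Hence $G=C\sqcup K_1$ with $C$ connected.

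Since $\binom mk>\binom m{k-1}$, we obtain $F_k(C)\cong F_k(A)$ and $F_{k-1}(C)\cong F_{k-1}(B)$. By (U), $A\cong C\cong B$. ∎

## Appendix B Complexity analysis

Distances, common neighbourhoods and all admissibility tests take time $O(N^3)$. There are $O(N^2)$ rungs, so Proposition 8 takes time $O(N^4)$.

A block is determined by its poles and a thin square by a diagonal, so there are $O(N^2)$ of each. Hence there are $O(N^4)$ possible links and collisions. Each collision has $O(N)$ resolutions, so Proposition 9 takes time $O(N^5)$.

Proposition 11 has fewer than $n\le N$ rounds, each taking time $O(N^3)$. When $k=2$, the classification, Proposition 11 and the final check are run for at most $N^3$ triples. The total is $O(N^7)$. We have not tried to optimise the exponent.
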